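# An Unknown Common User Speed Costs Only a Logarithmic Factor in Randomized D2D Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device caches are filled before it is known how fast the users will move. We ask how much data offloading is lost for this reason. The model is that of Wang, Zhang, Song and Letaief, with independent exponential contact and inter-contact times and a fixed transmission rate. Let $\theta>1$ be the deadline divided by the download time of a file. If all speeds are scaled by one unknown factor, a single randomized placement is, in expectation, within a factor $\theta\ln\theta/(\theta-1)$ of the optimum at every speed. This constant is the exact worst case, whereas designing for static users can lose a factor arbitrarily close to $\theta$. If $d$ classes of user pairs have separate unknown speeds, the worst-case factor is $(1+o(1))\,d\ln(1+\theta/d)$ as $\theta\to\infty$, uniformly in $d$. If all pairs have the same contact statistics and speed, it is $(1+o(1))\ln\theta/\ln\ln\theta$. In this last case, with common file popularities and equal caches, we also prove that some optimal placement for mobile users is at least as diverse as the static optimum. All results concern the exact data offloading ratio.

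## I. Introduction

In a device-to-device (D2D) caching network, a user collects a requested file from the devices it meets, and the base station supplies whatever is missing at a deadline. Wang, Zhang, Song and Letaief [1] modeled the meetings by alternating renewal processes. With a beta approximation, they showed that a fixed placement in a homogeneous network offloads more data when all users move faster. Their journal paper [2] extends this to heterogeneous networks and gives a $1/2$-approximation algorithm for the placement at a known speed.

Other mobility-aware placements [3], [4] also take the mobility parameters as input. For instantaneous contacts, Reich and Chaintreau [5] showed that optimal replication depends strongly on user impatience. Caches, however, are loaded in advance. The result of [1] says that a placement improves with speed, but it does not say whether that placement keeps up with its competitors. This raises a question that we have not found in the literature: *how close can one placement be to the optimum at all speeds at once?*

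Related questions have been studied in optimization. Goel and Meyerson [6] approximate all symmetric concave profits simultaneously within a logarithmic factor. Matuschke, Skutella and Soto [7] obtain a factor $\ln4$ for randomized matchings with an unknown cardinality bound. For general independence systems, Kobayashi and Takazawa [8] give a logarithmic guarantee and a lower bound of type $\log/\log\log$. We borrow the use of geometric scales and threshold functions from this literature, and the choice of a random scale from [7] and from online search [9]. These results do not determine the loss in the present model, and they do not treat several separately varying speeds.

In this paper, we call the best achievable loss factor the *price of unknown speed*. Its worst case over networks is as follows, where $\theta$ is the deadline divided by the download time.

| Networks | Worst-case price |
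|---|---|
| Heterogeneous, one unknown speed | exactly $\theta\ln\theta/(\theta-1)$ |
| Heterogeneous, $d$ unknown speeds | $(1+o(1))\,d\ln(1+\theta/d)$, uniformly in $d$ |
| Homogeneous, one unknown speed | $(1+o(1))\ln\theta/\ln\ln\theta$ |

The limits are taken as $\theta\to\infty$, and placements may be randomized. The main difficulty with several speeds is that speed vectors are not totally ordered, and the gains from speeding up different classes are not subadditive. We handle it with an inequality for randomly frozen classes and a minimax argument.

For homogeneous networks, we prove a quantitative law of diminishing returns for replicas, valid for every stationary contact law. With common popularities and equal caches, it implies that a mobile optimum can be reached from the static one by moving copies only from more popular to less popular files.

## II. System Model and Performance Metric

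### A. User Mobility Model

There are $N_u$ users. Let $H_{i,j}(t)=1$ when users $i$ and $j$ are in contact, and $H_{i,j}(t)=0$ otherwise. As in [1], these processes are stationary and independent across pairs. The contact and inter-contact times are independent exponential variables with positive rates $\lambda^C_{i,j}$ and $\lambda^I_{i,j}$. The *contact probability* is
$$q_{i,j}=\frac{\lambda^I_{i,j}}{\lambda^C_{i,j}+\lambda^I_{i,j}}.$$

Scaling all speeds by $s$ replaces $H_{i,j}(t)$ with $H_{i,j}(st)$ [1, Lemma 2]. More generally, we divide the pairs into $d$ classes, such as pedestrian pairs and vehicle pairs. At the speed vector $s\in[0,\infty)^d$, a pair of class $c$ follows $H_{i,j}(s_ct)$. The setting of [1] is $d=1$. When $s_c=0$, each pair of class $c$ is frozen in its stationary state. We call the users *static* when $s=0$.

### B. Caching and File Transmission Model

There are $N_f$ files of size $C$, and user $i$ requests file $f$ with probability $p_{i,f}$. A *placement* is a binary matrix $x$ with $\sum_f x_{j,f}\le K_j$, where the integer $K_j\ge1$ is the capacity of user $j$. The *helpers* of file $f$ form the set $A_f=\{j:x_{j,f}=1\}$, and $n_f=|A_f|$.

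A requester downloads at rate $R$ whenever it is in contact with at least one helper, until the deadline $T^d$. The rate does not depend on the speed. We use $T^d$ as the unit of time and put
$$\theta=\frac{RT^d}{C}>1,\qquad r=\frac1\theta .$$

### C. Performance Metric

Fix a requester $i$. Let $I_j\subseteq[0,1]$ be the set of times at which it is in contact with $j$, and write $|I|$ for the length of a set of times. For a helper set $A$ not containing $i$, define
$$P_i(A,s)=\mathbb E\min\Big(\theta\,\Big|\bigcup_{j\in A}I_j\Big|,\,1\Big).$$
The data offloading ratio and its optimum are
$$\mathcal P(x,s)=\frac1{N_u}\sum_{i,f}p_{i,f}\big[x_{i,f}+(1-x_{i,f})P_i(A_f,s)\big],\qquad V(s)=\max_x\mathcal P(x,s)>0 .$$

**Definition 1.** The *price of unknown speed* of a network is
$$\inf_X\ \sup_s\ \frac{V(s)}{\mathbb E\,\mathcal P(X,s)},$$
where $X$ ranges over random placements. We denote by $\Gamma_d(\theta)$ its supremum over networks with $d$ classes. We denote by $\Gamma_{\rm hom}(\theta)$ its supremum over *homogeneous* networks, in which $d=1$ and all pairs have the same two rates.

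The law of $X$ may depend on everything except $s$, and $s$ does not depend on the realization of $X$. Homogeneous networks may have arbitrary capacities and request probabilities.

## III. Data Offloading Ratio Analysis

In this section, we collect the properties of the exact ratio that will be needed. We omit the requester index and write $q(A)=1-\prod_{j\in A}(1-q_j)$.

### A. Dependence on the Speeds

**Lemma 1.**

(a) We have $P(A,0)=q(A)\le P(A,s)\le\theta q(A)$. Hence $\mathcal P(x,0)\le\mathcal P(x,s)\le\theta\,\mathcal P(x,0)$.

(b) The function $A\mapsto P(A,s)$ is nondecreasing and submodular, and it vanishes at the empty set.

(c) The function $s\mapsto P(A,s)$ is continuous and nondecreasing in each coordinate. It tends to $\min(\theta q(A),1)$ when all speeds tend to infinity.

*Proof.* See Appendix A.

We do not claim this lemma as new. Part (b) appears in [2]. The monotonicity in (c) is an instance of the comparison of monotone Markov environments in [10].

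The next lemma bounds the effect of freezing some classes. For a set $D$ of classes, let $s_D$ agree with $s$ on $D$ and be zero elsewhere.

**Lemma 2.** Let $0\le t\le1/2$, and let $D$ be a random set of classes with $\Pr[c\in D]\ge t$ for every $c$. These events may be dependent. Then, for all $x$ and $s$,
$$\mathbb E\,\mathcal P(x,s_D)\ge\big[r+(1-2r)t\big]\,\mathcal P(x,s).$$

*Proof.* See Appendix B.

### B. Dependence on the Number of Copies

By a *stationary contact law* we mean the law of any measurable stationary $\{0,1\}$-valued process. Let $P(n)$ be the ratio obtained from $n$ independent helpers with such a law and contact probability $q\in(0,1)$. Put $\Delta(n)=P(n+1)-P(n)$. The bounds in Lemma 1(a), as well as Lemma 1(b), remain valid in this setting with the same proofs.

**Lemma 3.** For every stationary contact law and every $n\ge0$,
$$\Delta(n+1)\le(1-q)\,\Delta(n). \tag{1}$$
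Moreover, with $b=P(1)$,
$$nb\,\big[1-(n-1)b\big]\le P(n)\le nb. \tag{2}$$

*Proof.* See Appendix C.

Static users give equality in (1). Thus, no stationary mobility pattern makes the value of further copies decay more slowly than it does for static users.

## IV. Effect of Unknown Speed in Heterogeneous Networks

### A. One Unknown Speed

Let $d=1$. By Lemma 1, $V$ is continuous and nondecreasing, with a limit $V_\infty\le\theta V(0)$. Consider the following rule.

1. Draw $U$ uniformly from $(0,1)$, and set the target $W=V_\infty\theta^{-U}$.
2. Find the smallest speed $s_W$ with $V(s_W)\ge W$.
3. Use a placement that is optimal at $s_W$.

**Proposition 1.** For every $\theta>1$,
$$\Gamma_1(\theta)=\frac{\theta\ln\theta}{\theta-1},$$
and the rule above achieves this factor in every network with $d=1$. In contrast, the worst-case loss factor of a placement that is optimal for static users is $\theta$.

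*Proof.* Fix the true speed $s$. If $W\le V(s)$, then $s_W\le s$, so the chosen placement $X$ has $\mathcal P(X,s)\ge W$. Otherwise, Lemma 1(a) still gives
$$\mathcal P(X,s)\ge\mathcal P(X,0)\ge r\,\mathcal P(X,s_W)\ge rW.$$
The target has density $1/(w\ln\theta)$ on $[rV_\infty,V_\infty]$, and this interval contains $V(s)$. Therefore
$$\mathbb E\,\mathcal P(X,s)\ge\frac{[V(s)-rV_\infty]+r[V_\infty-V(s)]}{\ln\theta}=\frac{1-r}{\ln\theta}\,V(s).$$
A static optimum $x^0$ satisfies $\mathcal P(x^0,s)\ge V(0)\ge rV(s)$. Appendix D shows that both guarantees are tight. ∎

### B. Several Unknown Speeds

**Proposition 2.** For all $d\ge2$ and $\theta>2$,
$$\frac{d\theta}{\theta-1}\ln\Big(1+\frac{\theta-1}{d}\Big)\le\Gamma_d(\theta)\le\frac{d\theta}{\theta-2}\ln\Big(1+\frac{\theta-2}{d}\Big). \tag{3}$$
In particular,
$$d\ln\Big(1+\frac\theta d\Big)\le\Gamma_d(\theta)\le\frac{\theta}{\theta-2}\;d\ln\Big(1+\frac\theta d\Big). \tag{4}$$

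*Proof.* See Appendices D and E for (3). The left side of (4) follows because $\ln(1+z)/z$ is decreasing, and the right side is immediate. ∎

**Remark.** As $d\to\infty$, both sides of (3) tend to $\theta$. Hence, if every pair may have its own unknown speed, no design has a better worst case than the static one. The logarithmic guarantee comes from the common time scaling in [1].

**Remark.** The upper bounds do not use the form of the capacity constraints. They also hold relative to the best member of any fixed list of placements, such as the outputs of the algorithm in [2] at various speeds. The networks that give the lower bounds have unit caches, user-specific requests and widely separated contact time scales.

## V. The Homogeneous Case

### A. Price of Unknown Speed

When all pairs are alike, several scales of replication can share the caches. This lowers the order of the price.

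**Proposition 3.** As $\theta\to\infty$,
$$\Gamma_{\rm hom}(\theta)=(1+o(1))\,\frac{\ln\theta}{\ln\ln\theta}.$$
More precisely, let $J\ge3$ be an integer with $J^{J-2}\ge\theta$. Given the capacities, the request probabilities and $q$, there is one random placement whose expected ratio is at least $1/(J+3)$ of the optimum. This holds simultaneously for all stationary contact laws with contact probability $q$, provided that the pair processes are independent and identically distributed.

*Proof.* See Appendix F.

Thus, to first order in the worst case, not knowing the speed is as costly as knowing nothing about the contact law except $q$.

### B. Direction in Which the Optimum Moves

Assume now that all users have the same capacity $K\le N_f$ and the same request probabilities $p_1\ge\dots\ge p_{N_f}>0$. The ratio then depends only on the *profile* $(n_f)$. We may assume that the caches are full. Every integer profile with $0\le n_f\le N_u$ and $\sum_fn_f=N_uK$ is feasible, by dealing the copies to the users cyclically.

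**Proposition 4.** Under these assumptions, let $(m_f)$ be a nonincreasing optimal profile for static users with contact probability $q$. Let the pairs independently follow any common stationary contact law with the same $q$. Then there are a nonincreasing optimal profile $(n_f)$ and an index $f^*\ge0$ such that
$$n_f\le m_f\quad\text{for } f\le f^*,\qquad n_f\ge m_f\quad\text{for } f>f^*.$$
In particular, $(n_f)$ is majorized by $(m_f)$, and it stores at least as many distinct files.

*Proof.* See Appendix G.

## VI. Numerical Results

The table evaluates Proposition 1 and the bounds in (3). No simulation is involved.

| $\theta$ | Static design | $\Gamma_1$ | $\Gamma_3$ | $\Gamma_{10}$ |
|---|---|---|---|---|
| 10 | 10 | 2.56 | 4.62–4.88 | 7.13–7.35 |
| 100 | 100 | 4.65 | 10.68–10.77 | 24.12–24.29 |
| 1000 | 1000 | 6.91 | 17.45–17.47 | 46.18–46.23 |

For example, take the deadline of 300 s used in [1] and a download time of 3 s. In the worst case, a static design retains 1% of the optimal offloading. The rule of Section IV-A retains more than 21% in expectation, in every network and at every common speed. The factor $J+3$ in Proposition 3 improves on $\Gamma_1$ only for much larger $\theta$. For moderate $\theta$, its advantage is that it needs no knowledge of the contact law beyond $q$.

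## VII. Conclusions

We determined the worst-case cost of filling D2D caches before the speed is known. The answer is exact for one common speed, and asymptotically exact for any number of speed classes and for homogeneous networks. For identical users, we also showed that mobility moves the optimal profile from the static one toward diversity, if it moves it at all. The exact values of $\Gamma_{\rm hom}(\theta)$ and of $\Gamma_d(\theta)$, $d\ge2$, at finite $\theta$ remain open.

## Appendix

### A. Proof of Lemma 1

The communication time $T^c=|\bigcup_{j\in A}I_j|$ has mean $q(A)$, and $T^c\le\min(\theta T^c,1)\le\theta T^c$. For static users, $T^c\in\{0,1\}$. This proves (a).

Let $Z\subseteq[0,1]$ be the set of times at which no helper in $A$ is in contact, and put $y=1-r$. The undelivered fraction of the file is $\theta(|Z|-y)^+$. A further helper with contact set $I$ therefore gains
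$$g(Z,I)=\theta\min\big(|Z\cap I|,\ (|Z|-y)^+\big). \tag{5}$$
This is nonnegative and cannot increase when $Z$ shrinks, which proves (b).

For (c), a pair of class $c$ can be generated by redrawing its state as an independent Bernoulli$(q_j)$ variable at the points of a Poisson process of rate $s_c(\lambda^C+\lambda^I)$. Raising the speed adds points. For a small change of speed, the probability of an added point in $[0,1]$ is small, which gives continuity.

For monotonicity, treat one helper at a time. Condition on its old and added points and on the other helpers. Then $T^c=a_0+\sum_k a_k\xi_k$, where $a_k\ge0$ and the $\xi_k$ are independent Bernoulli$(q_j)$ variables. Inserting one point replaces a term $(a+a')\xi$ with $a\xi+a'\xi'$, where $\xi'$ is an independent copy of $\xi$. If $a+a'>0$ and $\psi$ is concave, then
$$\psi(z+a\xi+a'\xi')\ge\frac{a}{a+a'}\,\psi\big(z+(a+a')\xi\big)+\frac{a'}{a+a'}\,\psi\big(z+(a+a')\xi'\big).$$
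Taking expectations with $\psi(z)=\min(\theta z,1)$ shows that an insertion cannot lower the ratio.

Finally, as all speeds tend to infinity, the states at any two distinct times become independent. By dominated convergence, $\operatorname{Var}T^c\to0$, which gives the limit. ∎

### B. Proof of Lemma 2

By Lemma 1(c), deleting elements of $D$ cannot increase the left side. After random deletions, we may thus assume that $\Pr[c\in D]=t$ for all $c$. Requests served from the user's own cache satisfy the inequality, since $r+(1-2r)t\le1$.

Consider any other request, with helper set $A$. Write $Q=q(A)$ and $P=P(A,s)$. Let $A_D$ consist of the helpers whose pair with the requester has its class in $D$. A frozen helper delivers either the whole file or nothing, so
$$\begin{aligned}P(A,s_D)&=1-\big[1-q(A\setminus A_D)\big]\big[1-P(A_D,s)\big]\\&=Q+\big[1-q(A\setminus A_D)\big]\big[P(A_D,s)-q(A_D)\big]\\&\ge Q+(1-Q)\big[P(A_D,s)-q(A_D)\big].\end{aligned}\tag{6}$$
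The last step uses $P(A_D,s)\ge q(A_D)$.

Let $w_c=P(A_{\{1,\dots,c\}},s)-P(A_{\{1,\dots,c-1\}},s)$. These numbers sum to $P$, and submodularity gives $P(A_D,s)\ge\sum_{c\in D}w_c$. Hence $\mathbb E\,P(A_D,s)\ge tP$. Also,
$$\mathbb E\,q(A_D)\le t\sum_{j\in A}q_j\le-t\ln(1-Q)\le\frac{tQ}{1-Q}.$$
Substituting into (6) and using $P\le1$, we get
$$\mathbb E\,P(A,s_D)\ge Q+(1-Q)tP-tQ\ge tP+(1-2t)Q.$$
Since $t\le1/2$ and $Q\ge rP$, this is at least $[r+(1-2r)t]P$. Summing over requests completes the proof. ∎

### C. Proof of Lemma 3

Let $Z$ be the uncovered set for $n$ helpers, and let $I,I'$ be the contact sets of two more. Put $Z'=Z\setminus I'$. Then $\Delta(n)=\mathbb E\,g(Z,I)$ and $\Delta(n+1)=\mathbb E\,g(Z',I)$.

Condition on $Z$ and $I$, and assume $|Z|>0$, since otherwise both gains vanish. Each instant lies outside $I'$ with probability $1-q$, so
$$\mathbb E\,|Z'\cap I|=(1-q)|Z\cap I|,\qquad\mathbb E\,|Z'|=(1-q)|Z|.$$
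The function $z\mapsto(z-y)^+$ is convex and vanishes at zero. Therefore
$$\mathbb E\,(|Z'|-y)^+\le\frac{\mathbb E|Z'|}{|Z|}\,(|Z|-y)^+=(1-q)(|Z|-y)^+.$$
The mean of a minimum is at most the minimum of the means. Applying this to (5) and removing the conditioning proves (1).

The upper bound in (2) follows from (1). For the lower bound, let $\Lambda=\theta(|Z|-y)^+\in[0,1]$ and $h=\min(\theta,1/|I|)$, with $1/0=\infty$. Then $\mathbb E\Lambda=1-P(n)$ and $\mathbb E[h|I|]=b$. Since $h\le\theta$ and $h|Z\cap I|\le1$,
$$g(Z,I)=\min(\theta|Z\cap I|,\Lambda)\ge\Lambda h|Z\cap I|\ge\Lambda h|I|-h|I\setminus Z|.$$
The sets $Z$ and $I$ are independent, and each instant lies outside $Z$ with probability $1-(1-q)^n\le P(n)$. Taking expectations gives
$$\Delta(n)\ge b\,[1-2P(n)]\ge b\,(1-2nb).$$
Summing these inequalities proves (2). ∎

### D. Proof of the Lower Bounds in Propositions 1 and 2

Fix $d\ge1$, $\theta>1$ and an integer $n\ge2$. Define
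$$\gamma=\Big(1+\frac{\theta-1}{d}\Big)^{1/n},\qquad v_k=\theta\gamma^{k-n},\qquad Y_k=\frac{d}{1-r}\Big(\frac1{v_k}-r\Big),\qquad0\le k\le n.$$
Then $1=Y_0>Y_1>\dots>Y_n=0$.

*The network.* Let $m$ and $B$ be large integers. There are $m$ users called carriers, and one further user, called a client, for each type $(c,k)$ with $1\le c\le d$ and $0\le k<n$. Every cache holds one file.

Client $(c,k)$ has its own set of $m$ files and requests each with probability $v_k/(\theta m)$. All remaining request probability, including that of the carriers, is spread uniformly over $m^3$ filler files. Each pair formed by client $(c,k)$ and a carrier has class $c$ and rates
$$\lambda^I=rB^{-k},\qquad\lambda^C=(1-r)B^{-k}.$$
The other pairs are arbitrary.

One carrier delivers to client $(c,k)$ an expected fraction $\phi(s_cB^{-k})$ of a file, where $\phi$ depends only on $\theta$. By Lemma 1, $\phi$ is continuous, $\phi(0)=r$ and $\phi(\infty)=1$.

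Write $\widehat{\mathcal P}=\theta N_u\mathcal P$ and $\widehat V=\theta N_uV$. For a placement $x$, let $w_{c,k}$ be the fraction of carriers that store a file of client $(c,k)$. The non-filler files stored at clients contribute at most $\theta dn/m$ to $\widehat{\mathcal P}$. The filler files contribute at most $\theta N_u^2/m^3$. For the other files, we use the subadditivity implied by Lemma 1(b). This gives
$$\widehat{\mathcal P}(x,s)\le\sum_{c,k}w_{c,k}\,v_k\,\phi(s_cB^{-k})+O(1/m), \tag{7}$$
uniformly in $x$, $s$ and $B$. Storing the $m$ files of one client at distinct carriers shows that
$$\widehat V(s)\ge v_k\,\phi(s_cB^{-k})\quad\text{for all }c,k. \tag{8}$$

*A random speed.* Choose a class $c^*$ uniformly. Independently, choose $l\in\{0,\dots,n-1\}$ with probability $Y_l-Y_{l+1}$. Give class $c^*$ the speed $B^{l+1/2}$ and all other classes the speed zero.

As $B\to\infty$, $\phi(s_cB^{-k})$ tends to $1$ if $c=c^*$ and $k\le l$, and to $r$ otherwise. The first event has probability $Y_k/d$, and
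$$v_k\big[r+(1-r)Y_k/d\big]=1 .$$
By (7), every placement therefore has $\mathbb E_s\widehat{\mathcal P}(x,s)\le1+o(1)$ as $m,B\to\infty$. By (8),
$$\mathbb E_s\widehat V(s)\ge\sum_{l<n}(Y_l-Y_{l+1})v_l-o(1)=\frac{dn(1-1/\gamma)}{1-r}-o(1).$$
A guarantee that holds at every speed also holds after averaging over $s$. Hence $\Gamma_d(\theta)\ge dn(1-1/\gamma)/(1-r)$. Letting $n\to\infty$ gives
$$\Gamma_d(\theta)\ge\frac{d\theta}{\theta-1}\ln\Big(1+\frac{\theta-1}d\Big).$$
For $d=1$, the right side is $\theta\ln\theta/(\theta-1)$.

*The static design.* Take $d=1$. At $s=0$, (7) and (8) force every optimal placement to have $w_{1,n-1}=1-O(1/m)$. At the speed corresponding to $l=n-2$, such a placement has $\widehat{\mathcal P}\le rv_{n-1}+o(1)$, whereas $\widehat V\ge v_{n-2}-o(1)$. Its loss factor is thus at least $\theta/\gamma-o(1)$, and $\gamma\to1$ as $n\to\infty$. ∎

### E. Proof of the Upper Bound in Proposition 2

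Let $\Gamma^+$ be the right side of (3). The distributions on placements form a compact simplex, and those that achieve the factor $\Gamma^+$ at a given speed form a closed subset. It is therefore enough to treat a finite set $\Sigma$ of speed vectors. By the minimax theorem, it suffices to show that every distribution $\mu$ on $\Sigma$ satisfies
$$\rho:=\max_x\sum_{s\in\Sigma}\mu(s)\frac{\mathcal P(x,s)}{V(s)}\ge\frac1{\Gamma^+}.$$

Put $\zeta=\sum_s\mu(s)/V(s)$ and $\nu(s)=\mu(s)/(\zeta V(s))$. Let $S$ have the distribution $\nu$, so that $\rho=\zeta\max_x\mathbb E\,\mathcal P(x,S)$. For $u\in\Sigma$, define
$$t(u)=\min\Big\{\frac1d,\ \min_c\Pr[S_c\ge u_c]\Big\}\le\frac12.$$

Let $x^u$ be optimal at $u$, and let $D=\{c:S_c\ge u_c\}$. Then $S\ge u_D$ coordinatewise, and each class lies in $D$ with probability at least $t(u)$. Lemmas 1(c) and 2 give
$$\rho\ge\zeta\,\mathbb E\,\mathcal P(x^u,u_D)\ge\zeta\big[r+(1-2r)t(u)\big]V(u).$$
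Since $\sum_u\zeta\nu(u)V(u)=1$, it follows that
$$\frac1\rho\le\mathbb E\,\frac1{r+(1-2r)\,t(S)}. \tag{9}$$

Fix $c$ and $0\le\tau<1/d$. The set $\{u\in\Sigma:\Pr[S_c\ge u_c]\le\tau\}$ has $\nu$-measure at most $\tau$, as is seen by considering its element with the smallest $c$-th coordinate. A union bound gives $\Pr[t(S)\le\tau]\le d\tau$. Thus, $t(S)$ stochastically dominates the uniform distribution on $[0,1/d]$.

Since $\theta>2$, the function inside the expectation in (9) is decreasing in $t$. Therefore
$$\frac1\rho\le d\int_0^{1/d}\frac{\mathrm d\tau}{r+(1-2r)\tau}=\frac{d\theta}{\theta-2}\ln\Big(1+\frac{\theta-2}{d}\Big)=\Gamma^+.\qquad∎$$

### F. Proof of Proposition 3

Let $p_f=N_u^{-1}\sum_ip_{i,f}$, and define
$$\mathcal O(x)=\frac1{N_u}\sum_{i,f}p_{i,f}x_{i,f},\qquad\mathcal G(x)=\sum_fp_fP(n_f(x)).$$
Comparing terms gives
$$\max(\mathcal O,\mathcal G)\le\mathcal P\le\mathcal O+\mathcal G. \tag{10}$$

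*Upper bound.* Put $k_0=\lceil1/(J\theta q)\rceil$ and $k_l=k_0J^l$ for $1\le l\le J$. For any contact law, $b\le\theta q$, so (2) gives $P(k_0)\ge(1-1/J)k_0b$. Also $qk_J\ge J$, so Lemma 1(a) gives $P(k_J)\ge1-e^{-J}\ge1-1/J$.

Let $\widetilde P$ agree with $P$ on $\{k_0,\dots,k_J\}$, be linear through the origin below $k_0$, and be constant above $k_J$. It is concave and nondecreasing, and the two estimates above give $(1-1/J)P\le\widetilde P\le P$. Its slope changes only between $k_0$ and $k_J$, so
$$\widetilde P(n)=\sum_{k=k_0}^{k_J}a_k\min(n,k),\qquad a_k\ge0. \tag{11}$$

For each integer $k$, let $M(k)=\max_x\sum_fp_f\min(n_f(x),k)$. After discarding surplus copies, this maximum is attained by a placement $x^k$ with all $n_f(x^k)\le k$. Let
$$\bar x=\frac1J\sum_{l=1}^Jx^{k_l},\qquad\bar n_f=\sum_j\bar x_{j,f}.$$

Consider the matrices with entries in $[0,1]$, row sums at most $K_j$, and column sums between $\lfloor\bar n_f\rfloor$ and $\lceil\bar n_f\rceil$. They form a polytope with integer vertices, because the incidence matrix of a bipartite graph is totally unimodular. Hence $\bar x$ is the mean of a random placement $X$ with $n_f(X)\in\{\lfloor\bar n_f\rfloor,\lceil\bar n_f\rceil\}$; see also [11]. The law of $X$ depends on the contact law only through $q$. For integer $k$, we have $\mathbb E\min(n_f(X),k)=\min(\bar n_f,k)$.

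If $k_{l-1}\le k\le k_l$, then $n_f(x^{k_l})/J$ is at most both $\bar n_f$ and $k$. Thus
$$\mathbb E\sum_fp_f\min(n_f(X),k)\ge\frac{M(k_l)}J\ge\frac{M(k)}J.$$
Multiplying by $a_k$, summing and using (11), we get
$$\mathbb E\,\mathcal G(X)\ge\frac1J\max_x\sum_fp_f\widetilde P(n_f(x))\ge\frac{\max_x\mathcal G(x)}{\beta},\qquad\beta=\frac{J^2}{J-1}.$$

Now use $X$ with probability $\beta/(1+\beta)$, and a maximizer of $\mathcal O$ otherwise. By (10), the expected ratio is at least
$$\frac{\max\mathcal G+\max\mathcal O}{1+\beta}\ge\frac{\max\mathcal P}{J+3}.$$
The smallest admissible $J$ is $(1+o(1))\ln\theta/\ln\ln\theta$.

*Lower bound.* Fix an integer $\alpha\ge2$, and let $\theta$ be large. Let $J$ now be the largest integer with $(J\alpha^3)^J\le\theta$, and put $B=J\alpha^3$. Take $N_u\ge\theta B$ users with unit caches, where $B^J$ divides $N_u$, and let $q=B/(\alpha N_u)$.

The library has $J$ tiers, and tier $l\in\{1,\dots,J\}$ contains $B^l$ files. All users give each file in tier $l$ the request weight $\alpha^{-l}$. We leave the weights unnormalized, which does not affect the price.

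Since $\theta q\le1$, Lemma 1 shows that $P(1)$ takes every value in $[q,\theta q)$ as the speed varies. Choose $s_l$ so that $P(1)=b_l:=qB^{l-1}$, and put
$$u_l=N_ub_l\alpha^{-l}=B^l\alpha^{-l-1}.$$
Storing $n=N_u/B^l$ copies of each file of tier $l$ gives $nb_l=1/\alpha$. By (2) and (10),
$$V(s_l)\ge(1-1/\alpha)\,u_l.$$

Let a placement $x$ devote a fraction $w_h$ of the caches to tier $h$. In (10), use $\mathcal O\le1$, the bound $P\le1$ for tiers below $l$, and the bound $P(n)\le nb_l$ for the other tiers. This gives
$$\mathcal P(x,s_l)\le\sum_{h=0}^{l-1}\Big(\frac B\alpha\Big)^h+\sum_{h\ge l}N_uw_hb_l\alpha^{-h}\le u_l\Big[\frac{2\alpha^2}B+\sum_{h\ge l}w_h\alpha^{l-h}\Big].$$
Consequently,
$$\sum_{l=1}^J\frac{\mathcal P(x,s_l)}{V(s_l)}\le\kappa_\alpha:=\frac{\alpha}{\alpha-1}\Big(\frac2\alpha+\frac\alpha{\alpha-1}\Big).$$
The same bound holds in expectation for a random placement. Some term is then at most $\kappa_\alpha/J$, so $\Gamma_{\rm hom}(\theta)\ge J/\kappa_\alpha$. For fixed $\alpha$, we have $J=(1+o(1))\ln\theta/\ln\ln\theta$. Since $\kappa_\alpha\to1$ as $\alpha\to\infty$, the lower bound follows. ∎

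### G. Proof of Proposition 4

Write $N=N_u$, $\pi=1-q$ and $L(n)=1-P(n)$. The ratio equals $\sum_fp_f\,u(n_f)$, where $u(n)=1-(1-n/N)L(n)$. For $0\le n<N$, the increment $\delta(n)=u(n+1)-u(n)$ and its static counterpart $\delta_0(n)$ satisfy
$$N\delta(n)=L(n)+(N-n-1)\Delta(n),\qquad N\delta_0(n)=\pi^n\big[1+(N-n-1)q\big].$$

By (1), $e(n)=\Delta(n)/(q\pi^n)$ is nonincreasing. Since $P(n)\to1$,
$$\ell(n):=\frac{L(n)}{\pi^n}=\sum_{k\ge0}q\pi^k\,e(n+k).$$
Thus, $\ell$ is nonincreasing and $\ell(n)\le e(n)$. The quotient
$$h(n):=\frac{\delta(n)}{\delta_0(n)}=\frac{\ell(n)+(N-n-1)q\,e(n)}{1+(N-n-1)q}$$
is a weighted average of two nonincreasing sequences, and the weight on the smaller one grows with $n$. Hence $h$ is nonnegative and nonincreasing. So is $\delta=h\delta_0$.

Among the optimal full profiles for the given contact law, choose $(n_f)$ closest to $(m_f)$ in Euclidean distance. By the rearrangement inequality, sorting it into nonincreasing order neither lowers the ratio nor increases the distance. We may therefore assume that it is sorted.

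Suppose that $f<f'$, $n_f>m_f$ and $n_{f'}<m_{f'}$. Then $m_f<N$ and $m_{f'}\ge1$, so static optimality gives $p_f\delta_0(m_f)\le p_{f'}\delta_0(m_{f'}-1)$. Since $m_f\ge m_{f'}$, we also have $h(m_f)\le h(m_{f'}-1)$. Multiplying these inequalities and using the monotonicity of $\delta$, we obtain
$$p_f\,\delta(n_f-1)\le p_f\,\delta(m_f)\le p_{f'}\,\delta(m_{f'}-1)\le p_{f'}\,\delta(n_{f'}).$$
Moving one copy from $f$ to $f'$ thus preserves optimality and strictly reduces the distance to $(m_f)$, which is a contradiction.

The claim follows by taking $f^*$ to be the last index with $n_f<m_f$, or $f^*=0$ if there is none. The two profiles have the same total, so every partial sum of $(n_f)$ is at most that of $(m_f)$. This is the stated majorization, and it implies that the support of $(n_f)$ is at least as large as that of $(m_f)$. ∎
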